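# A Superpolynomial Lower Bound for Following the Newton Homotopy from a Random Starting Point

Claude

*Autonomous unpublished manuscript*

Numerical path-following along $f(x)-tf(x_0)$ is often started at a random complex point $x_0$. For every large $n$ we construct a system of $n$ cubic equations in $\mathbb C^n$ whose $3^n$ zeros all have polynomially bounded condition numbers. Its homotopy curve is regular and bounded, but following it takes $2^{cn^{1/5}}$ steps of the kind used in α-theory. This holds for all $x_0\ne0$ outside a fraction $2^{-cn^{1/5}}$ of the directions, whatever the norm of $x_0$. Up to a mild diagonal scaling, the system is $x_i^3-1$ perturbed by small cubic forms. For bounded perturbations of degree at most two and a distant Gaussian starting point, we show that a fixed residual is reached, with high probability, in a number of steps polynomial in $n$ and in the logarithm of the distance.

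*Key Words:* Newton homotopy; secant method; α-theory; random starting point; Lattès map; lower bound; complexity.

## 1. INTRODUCTION

Consider a polynomial system $f\colon\mathbb C^n\to\mathbb C^n$, a point $x_0$, and the Newton homotopy

$$f_t(x)=f(x)-tf(x_0),\qquad 0\le t\le1 .$$

A continuous curve $\zeta_t$ with $\zeta_1=x_0$ and $f_t(\zeta_t)=0$ is *regular* if every $Df(\zeta_t)$ is invertible. In that case $\dot\zeta_t=Df(\zeta_t)^{-1}f(x_0)$. Norms are Euclidean unless marked otherwise. Smale's invariant and the secant map are

$$\gamma(f,x)=\sup_{k\ge2}\left\|\frac{Df(x)^{-1}D^kf(x)}{k!}\right\|^{1/(k-1)},\qquad S_f(y,x)=x-([y,x]f)^{-1}f(x),$$

where $[y,x]f=\int_0^1Df(x+s(y-x))\,ds$. Three known results lead to our question.

(1) Yakoubsohn [14, Theorem 1.5] follows a regular curve with secant maps. Up to a logarithmic factor, his number of steps is proportional to

$$\alpha=\max\big(1,\max_t\|\dot\zeta_t\|\big)\,\max_t\gamma(f,\zeta_t).$$

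His program draws $x_0$ from a complex Gaussian law, and in his experiments the number of steps appears linear in $n$.

(2) In one variable a random start works for every input. For a monic polynomial with bounded coefficients and a random start on a large circle, the expected number of steps to reach residual $\varepsilon$ is polynomial in the degree and $\ln(1/\varepsilon)$. This is due to Shub and Smale [12], following [13]; see also [10].

(3) For a fixed system, the randomized *linear* homotopy has expected cost polynomial in the input size and in the largest Shub–Smale condition number $\mu(f,\zeta)$ of a zero (Bürgisser and Cucker [5]).

One may therefore hope that, for random $x_0$ and adaptive steps, $\alpha$ can be replaced by a polynomial in $n$ and the condition numbers of the zeros. We show that it cannot.

Write $|e|_1$ for the sum of the moduli of the coefficients of a polynomial $e$. Our systems have the form

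$$f(x)=F(\Lambda x),\qquad F_i(X)=X_i^3-1+e_i(X),\quad 1\le i\le n,\tag{1.1}$$

with $\Lambda$ diagonal. A *cone* is a set invariant under multiplication by positive numbers.

**THEOREM 1.1 (Long Curves).** *There is $c>0$ such that the following holds for all large $n$, with $E=2^{cn^{1/5}}$. There exist a cone $\mathcal C\subset\mathbb C^n\setminus\{0\}$ and a system* (1.1)*, in which the $e_i$ are cubic forms with $|e_i|_1\le1/100$ and $1\le\Lambda_{ii}=O(\sqrt{\ln n})$, such that:*

(1) *$f$ has $3^n$ zeros. Each is simple and satisfies $\gamma(f,\zeta)=O(\sqrt n\ln n)$ and $\mu(f,\zeta)=O(n^2\ln^{3/2}n)$.*

(2) *$\mathcal C$ has probability at least $1-1/E$ for every unitarily invariant law on $\mathbb C^n\setminus\{0\}$.*

(3) *For $x_0\in\mathcal C$ the curve $\zeta_t$ exists and is regular on $[0,1]$, and*
$$\|\Lambda\zeta_t\|_\infty\le1.01\max(1,\|\Lambda x_0\|_\infty).$$

(4) *For $x_0\in\mathcal C$ and $t_*=E/(E+\|x_0\|^3)$,*

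$$\int_{t_*}^1\frac{\|\dot\zeta_t\|}{\|\zeta_t\|}\,dt\ge E,\qquad \int_{t_*}^1\|\dot\zeta_t\|\,dt\ge E\min(1,\|x_0\|).$$

Call a subdivision $1=t_0>\dots>t_k$ *admissible* if

$$\gamma(f,\zeta_{t_i})\,\|\zeta_{t_{i+1}}-\zeta_{t_i}\|\le\tfrac18,\qquad 0\le i<k .$$

The subdivision of [14] is admissible by [14, Lemma 5.3]. The definition also allows steps adapted to the local value of $\gamma$.

**THEOREM 1.2 (Number of Steps).** *Let $f$ and $x_0\in\mathcal C$ be as in Theorem* 1.1*. Then $\alpha\ge E$. Moreover, let $1=t_0>\dots>t_k\ge0$ with $t_k\le t_*$.*

(1) *If the subdivision is admissible, then $k\ge E$.*

(2) *Suppose that on each $[t_{i+1},t_i]$ there is a map $r_i$, whose coordinates are rational functions of degree at most $d$ (where $d\ge1$), with $\|r_i(t)-\zeta_t\|\le n^{-2}\|\zeta_t\|$. Then $kd\ge E$.*

Part (2) does not depend on α-theory. For fixed $x$ and $y$, however far apart, $S_{f_t}(y,x)$ is affine in $t$. By Cramer's rule, $j$ Newton, Regula Falsi or secant iterations give degree at most $(2n+2)^j$ in $t$. Thus $E^{1-o(1)}$ steps are needed by any scheme that makes $o(n^{1/5}/\ln n)$ such iterations per step and whose steps have the stated accuracy at all intermediate values of $t$. By Theorem 1.1(2), polynomially many random restarts do not help.

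The perturbation of the leading forms is essential for distant starting points. Without it, a version of the one-variable result survives.

**THEOREM 1.3 (Diagonal Leading Forms).** *There is an absolute constant $C$ with the following property. In* (1.1) *let $\deg e_i\le2$, $|e_i|_1\le2$ and $1\le\Lambda_{ii}\le\sqrt n$. Let $R\ge n^8$, let $x_0/R$ be a standard complex Gaussian vector, and let $0<\varepsilon\le1$. With probability $1-O(1/n)$, the curve exists and is regular on $(0,1]$, and it has an admissible subdivision with*

$$\|f(\zeta_{t_k})\|\le\varepsilon,\qquad k\le n^C(\ln R+1/\varepsilon).$$

Convergence of such methods from almost every starting point was studied by Hirsch and Smale [9]. For random systems, Armentano and Shub [2] obtained an upper bound polynomial in the Bézout number and the input size. The lower bounds for paths that we know of concern real problems: Brouwer fixed points in an oracle model [8], homotopies with a prescribed start [6], and central paths [1]. Closest to our construction is Nesterov's chain $Y_{k+1}=2Y_k^2-1$, see [7]. It oscillates exponentially often on $[-1,1]$, but escapes to infinity from every other complex point. We know of no earlier example with a random complex start, a bounded curve and well-conditioned zeros.

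We replace the Chebyshev map by a Lattès map [11], which stretches paths in every direction. Writing each variable as a high power makes its initial value negligible. The degree reduction of Bass, Connell and Wright [3] then gives cubic equations, and chains of auxiliary variables embed them in a system of the form (1.1).

Our lower bounds concern methods that follow the curve. They do not apply to a method that may jump to another curve, as the practical algorithm SNPF of [14] may. We do not know whether quadratic examples exist, or whether the exponent $1/5$ can be raised to $1$.

## 2. POINT ESTIMATES

We use the following standard estimates, where $\psi(u)=1-4u+2u^2$.

**LEMMA 2.1** [4, Chap. 8]. *If $Df(x)$ is invertible and $u=\gamma(f,x)\|y-x\|<1-\sqrt2/2$, then*

$$\|Df(y)^{-1}Df(x)\|\le\frac{(1-u)^2}{\psi(u)},\qquad \gamma(f,y)\le\frac{\gamma(f,x)}{(1-u)\psi(u)}.$$

With the same notation, Taylor's formula gives

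$$\frac{u(1-2u)}{1-u}\le\gamma(f,x)\,\|Df(x)^{-1}(f(y)-f(x))\|\le\frac u{1-u}.\tag{2.1}$$

**LEMMA 2.2.** *Let $\zeta_t$ be regular on $[a,1]$.*

(1) *Some admissible subdivision of $[a,1]$ has $k\le1+24\int_a^1\gamma(f,\zeta_t)\|\dot\zeta_t\|\,dt$.*

(2) *If $f-f(0)$ is homogeneous of degree three, then $\gamma(f,\zeta_t)\ge1/\|\zeta_t\|$, and every admissible subdivision of $[a,1]$ has $k\ge\int_a^1\|\dot\zeta_t\|/\|\zeta_t\|\,dt$.*

*Proof.* Write $\zeta=\zeta_{t_i}$ and $\gamma=\gamma(f,\zeta)$.

(1) Let $t_{i+1}$ be the largest $t<t_i$ with $\gamma\|\zeta_t-\zeta\|=1/8$, or $a$ if there is none. On this arc $\gamma(f,\zeta_t)\ge\gamma/3$. Otherwise Lemma 2.1, applied at $\zeta_t$ with $u\le1/24$, would give $\gamma\le3\gamma(f,\zeta_t)<\gamma$. So each step except the last contributes at least $1/24$ to the integral.

(2) Euler's identity gives $D^2f(x)(x,x)=2Df(x)x$, and the bound on $\gamma(f,\zeta_t)$ follows. For an admissible step, (2.1) gives

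$$(t_i-t_{i+1})\,\gamma\,\|Df(\zeta)^{-1}f(x_0)\|\le1/7 .$$

The left side of (2.1) equals $1/6$ at $u=1/4$. By continuity, $\gamma\|\zeta_t-\zeta\|<1/4$ on the whole step. Hence $\|\zeta_t\|\ge\frac34\|\zeta\|$ and $\|Df(\zeta_t)^{-1}Df(\zeta)\|\le9/2$ there. The arc has length at most $9/(14\gamma)\le\frac9{14}\|\zeta\|$, so it contributes less than $1$ to the integral. ∎

## 3. ITERATES OF A LATTÈS MAP

From now on $m$ is a sufficiently large integer, and constants implied by $O(\cdot)$ are absolute. Put

$$T(Y)=\frac{2\mathrm iY}{1-Y^2},\qquad \chi(Y,Y')=\frac{|Y-Y'|}{\sqrt{1+|Y|^2}\sqrt{1+|Y'|^2}} .$$

Here $\chi$ is the chordal metric of the Riemann sphere. We write $T^k$ for the $k$th iterate of $T$. Let $\Theta$ be the set of $\omega$ on the unit circle such that

$$|T^k(\tau\omega)|\le2^{6m}\qquad\text{for all }0\le\tau\le\tfrac12,\ 0\le k\le m .$$

**LEMMA 3.1.** (1) *The complement of $\Theta$ in the circle has measure $O((3/4)^m)$.*

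(2) *There is an absolute $c_1>0$ such that, for every $\omega$ on the circle, $[0,\frac12]$ contains at least $c_12^{m/2}$ intervals $[\tau,\tau']$ with disjoint interiors and $\chi(T^m(\tau\omega),T^m(\tau'\omega))\ge c_1$.*

*Proof.* Let $\wp$ be the Weierstrass function with $\wp'^2=4\wp^3-4\wp$. Its period lattice is square, and $\wp(\mathrm i\sigma)=-\wp(\sigma)$. The addition formula gives

$$\wp((1+\mathrm i)\sigma)=\frac{\wp(\sigma)^2-1}{2\mathrm i\,\wp(\sigma)}.$$

So $\phi=1/\wp$ satisfies

$$T^k(\phi(\sigma))=\phi((1+\mathrm i)^k\sigma).$$

The function $\phi$ maps a period square $\Pi$ onto the sphere. It is Lipschitz for $\chi$, and its poles have order at most two.

(1) Suppose $|Y|\le1/2$ and $|T^k(Y)|>2^{6m}$ for some $k\le m$. Write $Y=\phi(\sigma)$ with $\sigma\in\Pi$. Then $(1+\mathrm i)^k\sigma$ is within $O(8^{-m})$ of a pole of $\phi$, and only $O(2^k)$ poles can occur. Hence all such $Y$ lie in $O(2^m)$ sets of diameter $O(8^{-m})$.

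Also $|T(Y)|\le3|Y|$ for $|Y|\le1/2$, so all such $Y$ satisfy $|Y|\ge3^{-m}/2$. Their arguments therefore form a set of measure $O(2^m3^m8^{-m})$.

(2) The path

$$\sigma(\tau)=\int_0^{\sqrt{\tau\omega}}(1-x^4)^{-1/2}dx,$$

with a continuous choice of the square root, satisfies $\phi(\sigma(\tau))=\tau\omega$. Since $\phi$ is Lipschitz, $|\sigma(1/2)|\ge c'$ for an absolute $c'>0$. Thus the path $(1+\mathrm i)^m\sigma(\tau)$ contains $\lfloor c'2^{m/2}\rfloor$ successive arcs of diameter one.

The images under $\phi$ of arcs of diameter one have chordal diameters bounded below by an absolute positive constant. Otherwise, after translation by periods, a sequence of such arcs would converge in the Hausdorff metric to a continuum of diameter one on which $\phi$ is constant. Choosing two suitable points on each arc proves (2). ∎

**LEMMA 3.2.** *Let $Y,Y_0,\dots,Y_m\in\mathbb C$ satisfy $|Y_0-Y|\le\epsilon$ and*

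$$|Y_k(1-Y_{k-1}^2)-2\mathrm iY_{k-1}|\le\epsilon,\qquad1\le k\le m.$$

*Then $\chi(Y_k,T^k(Y))\le2^{k+1}\epsilon$ for $0\le k\le m$.*

*Proof.* For every $U$ we have $4|U|^2+|1-U^2|^2\ge(1+|U|^2)^2$. This gives $\chi(Y_k,T(Y_{k-1}))\le\epsilon$, and also

$$\chi(T(U),T(V))\le\frac{2|U-V|\,|1+UV|}{(1+|U|^2)(1+|V|^2)}\le2\chi(U,V).$$

By induction, $\chi(Y_k,T^k(Y))\le(2^{k+1}-1)\epsilon$. ∎

## 4. CONSTRUCTION OF A CUBIC BLOCK

The first lemma is the degree reduction of [3], with the estimates that we need.

**LEMMA 4.1.** *Let $G\colon\mathbb C^q\to\mathbb C^{q-1}$. Suppose that each component is a sum of at most three monomials, of degree at most $d$ and with coefficients of modulus at most one. Then there exist*

- *an integer $p$ with $q\le p\le q+12qd^2$,*
- *monomials $A_j(y_1,\dots,y_p)$, $q<j\le p$, with coefficient one and degree at least two,*
- *a map $g\colon\mathbb C^p\to\mathbb C^{p-1}$ of degree at most three, with at most $3p$ monomials in all and coefficients of modulus at most one,*

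*such that $\tilde G(y)=\big(G(y_1,\dots,y_q),\,(y_j+A_j(y))_{q<j\le p}\big)$ satisfies*

$$\|\tilde G(y)-\tilde G(y')\|_1\le4\,\|g(y)-g(y')\|_1\qquad\text{for }\|y\|_\infty,\|y'\|_\infty\le\tfrac12 .$$

*Proof.* Start from $g=G$. Suppose that a component contains a monomial of degree at least four. Write it as $\theta AB$, where $A$ and $B$ have coefficient one and their degrees differ by at most one. Introduce two new variables $y_j,y_{j+1}$ and two new components

$$w_j=y_j+A,\qquad w_{j+1}=y_{j+1}+B.$$

Subtract $\theta w_jw_{j+1}$ from the old component. This replaces $\theta AB$ by $-\theta(y_jy_{j+1}+y_jB+y_{j+1}A)$. Repeat the operation, on the new components as well, until the degree is at most three.

Each operation adds two variables and six monomials. Applied to a monomial of degree at most $2^r+2$, it produces four monomials of degree at most $2^{r-1}+2$, and others of degree at most two. An original monomial therefore causes at most $(4^r-1)/3\le2d^2$ operations, where $r=\lceil\log_2d\rceil$. This proves the bounds on the sizes.

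Let $w_j$ keep its meaning as the polynomial $y_j+A_j$ first introduced. At the end $g=\tilde G-Q(w)$, where each $w_j$ occurs in exactly one term of $Q$. That term has the form $\theta w_jw_{j'}$ with $|\theta|\le1$. On the polydisc we have $|w_j|\le3/4$. Hence

$$\|Q(w(y))-Q(w(y'))\|_1\le\tfrac34\|\tilde G(y)-\tilde G(y')\|_1,$$

and the inequality follows. ∎

Put $N=12m$. Take variables $v,s_0,\dots,s_m$, write $Y_k=(3s_k)^N$, and define

$$G_0=v-s_0^N,\qquad G_k=3^{-3N}\big(Y_k(1-Y_{k-1}^2)-2\mathrm iY_{k-1}\big),\quad1\le k\le m .$$

Lemma 4.1 applies with $q=m+2$ and $d=3N$. It gives $p=O(m^3)$ variables $y=(v,s_0,\dots,s_m,\dots)$ and $p-1$ polynomials, which we number $g_2,\dots,g_p$. Set

$$g_1=3^{-4N}v,\qquad\eta=\frac1{300p},\qquad\rho_0=\eta\,3^{-5N},\qquad\ell=8N .$$

Since $2^8>3^5$, we have $2^{-\ell}\le\rho_0$ for large $m$.

A *block* has the unknowns $X=(z,a)$, where $a=(a_{ij})$, $1\le i\le p$, $0\le j\le\ell$. Their number is $O(m^4)$. For $z\ne0$ put $\xi_{ij}=10a_{ij}/z$, identify $y_i$ with $\xi_{i0}$, and let

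$$H_{ij}(\xi)=\xi_{ij}^3-\xi_{i,j+1}\quad(j<\ell),\qquad H_{i\ell}(\xi)=\xi_{i\ell}^3+\eta\,g_i(y).$$

The block map is

$$h(z,a)=\big(z^3,\ (z/10)^3H(\xi)\big).$$

Each component of $h$ is the cube of the corresponding unknown plus a cubic form $e$ with $|e|_1\le1/100$.

Consider a point $X^0=(z^0,a^0)$ with $z^0\neq0$ and $\|\xi^0\|_\infty\le1/6$. Define

$$b_{ij}=1-\frac{H_{ij}(\xi^0)}{1000},\qquad \Gamma=\sum_{j=0}^{\ell}b_{1j}\prod_{j<k\le\ell}3(\xi^0_{1k})^2 .$$

We have $|b_{ij}-1|\le10^{-3}$ and $3|\xi^0_{1k}|^2\le1/12$, so $|\Gamma-1|\le1/10$. Let $\omega$ be the number of modulus one with the same argument as $\Gamma/(z^0)^3$. We call such a point $X^0$ *good* if $\omega\in\Theta$.

**LEMMA 4.2.** *Let $X^0$ be good. Let $X_t$ be a continuous curve with $X_1=X^0$ and*

$$h(X_t)=t\,h(X^0)+(1-t)\mathbf 1,\qquad \mathbf 1=(1,\dots,1).$$

*Put*

$$\lambda=\frac{1-t}{t\,(z^0)^3},\qquad \tau=\frac{1000\,|\Gamma\lambda|}{\rho_0},\qquad I=\{t\in(0,1]:\tau\le\tfrac12\}.$$

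*On the interval $I$ we have $|\lambda|\le\rho_0$, $z_t\ne0$ and $|s_m|\le1/2$. Moreover $I$ contains at least $c_12^{m/2}$ intervals with disjoint interiors, at the ends of each of which the values of $s_m$ differ by at least $c_1/(6N)$.*

*Proof.* Let $t\in I$, and let $\Delta$ denote the value at $t$ minus the value at $1$. The bound on $\lambda$ is immediate. The first equation reads

$$z_t^3=t\,(z^0)^3(1+\lambda),\tag{4.1}$$

so $z_t\neq0$. Dividing the other equations by $(z_t/10)^3$ gives

$$\Delta H_{ij}=\rho\,b_{ij},\qquad\rho=\frac{1000\lambda}{1+\lambda},\qquad|\rho|\le\rho_0 .\tag{4.2}$$

Assume that $\|y\|_\infty\le1/2$ at the time $t$. We shall deduce in three steps that the inequality is strict.

(1) *The $g_i$ hardly change.* By (4.2),

$$\Delta\xi_{i,j+1}=\Delta(\xi_{ij}^3)-\rho b_{ij}\quad(j<\ell),\qquad \eta\,\Delta g_i=\rho b_{i\ell}-\Delta(\xi_{i\ell}^3).\tag{4.3}$$

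If $|\xi_{ij}|\le1/2$, then $|\xi_{i,j+1}|\le\frac16+\frac18+\frac1{216}+2\rho_0<\frac12$. So all the $\xi_{ij}$ have modulus at most $1/2$. Therefore

$$\Delta(\xi_{ij}^3)=\delta_{ij}\,\Delta\xi_{ij},\qquad\delta_{ij}=\xi_{ij}^2+\xi_{ij}\xi_{ij}^0+(\xi_{ij}^0)^2,\qquad|\delta_{ij}|\le\tfrac12 .$$

Now (4.3) and $2^{-\ell}\le\rho_0$ give

$$|\Delta\xi_{ij}|\le2^{-j}|\Delta y_i|+4\rho_0,\qquad|\Delta g_i|\le5\rho_0/\eta=5\cdot3^{-5N}.\tag{4.4}$$

For $i=1$ this says that $|\Delta v|\le5\cdot3^{-N}$. For $i\ge2$, Lemma 4.1 yields

$$\|\Delta\tilde G\|_1\le20p\,3^{-5N}\le3^{-4N}.\tag{4.5}$$

(2) *The variable $v$ moves almost along a ray.* Solving the recurrence (4.3) for $i=1$ gives

$$\eta\,3^{-4N}\Delta v=\rho\sum_{j=0}^\ell b_{1j}\prod_{j<k\le\ell}\delta_{1k}\;-\;\Delta v\prod_{k=0}^\ell\delta_{1k}.$$

By (4.4) and the bound on $\Delta v$, we have $\delta_{1k}=3(\xi_{1k}^0)^2+O(3^{-N})$ uniformly in $k$. A product of $r$ of these factors thus differs from its initial value by $O(r2^{-r}3^{-N})$. So the sum equals $\Gamma+O(3^{-N})$. The last term has modulus at most $\rho_0|\Delta v|$. Dividing by $\rho_0$, we obtain

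$$3^N\Delta v=\frac{\rho\,\Gamma}{\rho_0}+O(3^{-N})=\tau\omega+O(3^{-N}).\tag{4.6}$$

(3) *The $Y_k$ follow the iterates of $T$.* At the start, $|Y_k|\le(3/6)^N=2^{-N}$ for all $k$. Hence (4.5) and (4.6) give

$$Y_0=\tau\omega+O(2^{-N}),\qquad Y_k(1-Y_{k-1}^2)-2\mathrm iY_{k-1}=O(2^{-N}).$$

By Lemma 3.2,

$$\chi(Y_k,T^k(\tau\omega))=O(2^{-11m}),\qquad0\le k\le m .\tag{4.7}$$

Since $\omega\in\Theta$, we get $\chi(Y_k,\infty)\ge2^{-6m-1}$, so $|Y_k|\le2^{6m+1}$. Thus

$$|s_k|\le\tfrac13\,2^{(6m+1)/(12m)}<\tfrac12 .$$

Also $|v|\le\frac16+5\cdot3^{-N}<\frac12$. For each remaining variable, $y_j+A_j$ starts with modulus at most $\frac16+\frac1{36}$. By (4.5),

$$|y_j|\le\tfrac16+\tfrac1{36}+3^{-4N}+\tfrac14<\tfrac12 .$$

The set of $t\in I$ at which $\|y\|_\infty\le1/2$ is therefore open and closed in $I$. It contains $1$, so it is all of $I$, and (4.7) holds throughout $I$.

Finally, $t\mapsto\tau$ is a homeomorphism of $I$ onto $[0,\frac12]$. At the ends of each interval of Lemma 3.1(2), the values of $Y_m$ are at chordal distance at least $c_1/2$. The map $s\mapsto(3s)^N$ is $3N$-Lipschitz from the plane to the sphere, because $r^{N-1}\le1+r^{2N}$ for $r\ge0$. So the values of $s_m$ differ by at least $c_1/(6N)$. ∎

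## 5. LOWER BOUNDS FOR NUMERICAL PATH-FOLLOWING

Choose $C_0$ so that $m$ blocks have at most $C_0m^5$ unknowns, and put $m=\lfloor(n/C_0)^{1/5}\rfloor$. Take $m$ blocks on disjoint sets of unknowns, and give each remaining unknown $X_i$ the component $X_i^3$. From now on $h\colon\mathbb C^n\to\mathbb C^n$ denotes the resulting map.

Let $\Lambda$ multiply the unknown $z$ of every block by $L=\lceil170\sqrt{\ln n}\,\rceil$ and leave the other unknowns unchanged. Our system is

$$f(x)=h(\Lambda x)-\mathbf 1 .$$

Fix $c>0$ so that $E\le2^{m/3}$ for large $n$. For every $X$ we have

$$0.99\,\|X\|_\infty^3\le\|h(X)\|_\infty\le1.01\,\|X\|_\infty^3 .\tag{5.1}$$

With $X_t=\Lambda\zeta_t$ and $X^0=\Lambda x_0$, the equation $f_t(\zeta_t)=0$ becomes

$$h(X_t)=t\,h(X^0)+(1-t)\mathbf 1.\tag{5.2}$$

*Proof of Theorem* 1.1. (1) By (5.1) there is no zero at infinity. If $h(X)=\mathbf 1$, then $\|X\|_\infty^3\le100/99$, and hence $|X_i^3-1|\le1/99$ for every $i$.

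The matrix $Dh(X)$ is the sum of $3\operatorname{diag}(X_i^2)$ and a matrix whose absolute row sums are at most $0.04$. In the maximum norm we therefore have $\|Dh(X)^{-1}\|\le1/2$. In that norm we also have $\|D^kh(X)/k!\|\le4$ for $k=2,3$. So all zeros are simple, and there are $3^n$ of them by Bézout's theorem. In the Euclidean norm,

$$\|Df(\zeta)^{-1}\|\le\sqrt n,\qquad\gamma(f,\zeta)\le2\sqrt n\,L^2 .$$

Recall that

$$\mu(f,\zeta)=\sqrt3\,\|f\|_W\,(1+\|\zeta\|^2)\,\|D\hat f(1,\zeta)^\dagger\|,$$

where $\hat f$ is the homogenization of $f$ and $\|f\|_W$ is the Weyl norm. The pseudo-inverse has norm at most $\|Df(\zeta)^{-1}\|$. Also $\|f\|_W=O(\sqrt nL^3)$ and $\|\zeta\|^2=O(n)$. Hence $\mu(f,\zeta)=O(n^2L^3)$.

(2) and (3). The map $h$ is proper and homogeneous. Its critical values form a homogeneous algebraic set, which by (1) does not contain $\mathbf 1$. Choose a homogeneous polynomial $P$ that vanishes on this set and has $P(\mathbf 1)\ne0$.

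Let $\mathcal R$ be the cone of points $x_0$ such that $P(h(X^0)+s\mathbf 1)\neq0$ for all $s\ge0$. For almost every $x_0$, this polynomial in $s$ has finitely many roots, all nonzero. Multiplying $x_0$ by $e^{\mathrm i\theta}$ rotates them through the angle $3\theta$. So $\mathcal R$ has full measure.

Away from its critical values $h$ is a covering map. For $x_0\in\mathcal R$, equation (5.2) therefore defines a regular curve on $[0,1]$. The bound in (3) follows from (5.1) and (5.2).

Let $\mathcal C$ be the set of $x_0\in\mathcal R$ for which some block $(z^0,a^0)$ of $\Lambda x_0$ is good and satisfies

$$|z^0|\ge\frac{L\|x_0\|}{3\sqrt n}.\tag{5.3}$$

This is a cone, so it suffices to bound its probability for the standard complex Gaussian law.

In a given block, the event

$$|z^0|\ge L/2,\qquad\|a^0\|_\infty\le\sqrt{2\ln n}$$

has probability at least $e^{-1/4}-1/n$. It implies $\|\xi^0\|_\infty\le1/6$. Multiplying the block by $e^{\mathrm i\theta}$ preserves this event, $\xi^0$ and $\Gamma$, and multiplies $\omega$ by $e^{-3\mathrm i\theta}$. Given the event, $\omega$ is thus uniform on the circle.

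By Lemma 3.1(1), with probability at least $3/4$ the block is good and has $|z^0|\ge L/2$. The $m$ blocks are independent. Also $\|x_0\|^2\le2n$ outside an event of probability at most $(2/e)^n$, and then $|z^0|\ge L/2$ implies (5.3). So $\mathcal C$ has probability at least $1-4^{-m}-(2/e)^n\ge1-1/E$.

(4) Fix a block as in the definition of $\mathcal C$, and apply Lemma 4.2 to it. For $t\in I$,

$$\frac{1-t}t=|\lambda|\,|z^0|^3\le\rho_0L^3\|x_0\|^3\le\frac{\|x_0\|^3}E .$$

Hence $I\subset[t_*,1]$.

By (5.3), $\|X^0\|_\infty\le3\sqrt n\,|z^0|$. From (4.1), (5.1), (5.2) and $1-t=t|\lambda||z^0|^3$ we get $\|X_t\|_\infty\le4\sqrt n\,|z_t|$. Thus

$$\|\zeta_t\|\le4n\,|z_t|,\qquad t\in I.\tag{5.4}$$

Regard the coordinate $s_m$ of this block as a function $\varphi(x)$. It is a quotient $10x_\nu/(Lx_\kappa)$ of two coordinates of $x$. At $\zeta_t$ its denominator is $z_t$ and its modulus is at most $1/2$. By (5.4), for $t\in I$ and $0\le\delta\le n^{-2}$,

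$$\|x-\zeta_t\|\le\delta\|\zeta_t\|\quad\Longrightarrow\quad|\varphi(x)-\varphi(\zeta_t)|\le\frac{(10+L/2)\,4n\delta}{1-4nL\delta}\le8nL\delta .\tag{5.5}$$

Letting $\delta\to0$ bounds the derivative of $\varphi(\zeta_t)$. With Lemma 4.2 this gives

$$\int_I\frac{\|\dot\zeta_t\|}{\|\zeta_t\|}\,dt\ge\frac{c_1^2\,2^{m/2}}{48\,nLN}\ge6\sqrt n\,E$$

for large $n$.

Finally, $t=1/(1+|\lambda||z^0|^3)$, so (4.1) gives $|z_t|\ge\frac12\min(1,|z^0|)$. By (5.3),

$$\|\zeta_t\|\ge\frac{|z_t|}L\ge\frac{\min(1,\|x_0\|)}{6\sqrt n},\qquad t\in I.$$

Both inequalities of (4) follow. ∎

*Proof of Theorem* 1.2. We have $\alpha\ge\int_0^1\gamma(f,\zeta_t)\|\dot\zeta_t\|\,dt$. The bound on $\alpha$ and part (1) now follow from Lemma 2.2(2) and Theorem 1.1(4).

For part (2), (5.5) shows that on $I\cap[t_{i+1},t_i]$

$$|\varphi(r_i(t))-\varphi(\zeta_t)|\le\frac{8L}n\le\frac{c_1}{24N}.$$

In particular $|\varphi\circ r_i|\le1$ there. The function $\varphi\circ r_i$ is rational of degree at most $2d$. Its real and imaginary parts are real rational functions of degree at most $4d$. Each is constant or takes every value at most $4d$ times. So the total variation of $\varphi\circ r_i$ on $I\cap[t_{i+1},t_i]$ is at most $16d$.

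Every interval of Lemma 4.2 contained in $[t_{i+1},t_i]$ contributes at least $c_1/(12N)$ to this variation. At most $k$ of the intervals have a point of the subdivision in their interior. Hence

$$c_12^{m/2}\le k\,(1+192Nd/c_1),$$

and $kd\ge E$ for large $n$. ∎

## 6. SYSTEMS WITH DIAGONAL LEADING FORMS

When the leading forms are diagonal, a distant Gaussian point is roughly uniform among the $3^n$ points of its fibre. We can then average over all solution curves, as is done for the linear homotopy in [5].

*Proof of Theorem* 1.3. We may assume that $n$ is large. The change of variables $X=\Lambda x$ alters $\gamma$ and lengths by factors $n^{O(1)}$. So we work with $F$ and its curve $X_t$.

The coordinates of $X^0$ are independent complex Gaussians with variances $R_i^2$, where $R_i=R\Lambda_{ii}$. Let $\pi_0$ be the density of $X^0$. The cube of its $i$th coordinate has density

$$q_i(w_i)=\frac{|w_i|^{-4/3}}{3\pi R_i^2}\exp\big(-|w_i|^{2/3}/R_i^2\big).$$

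Put $q(w)=\prod_iq_i(w_i)$.

The set $\Omega=\{X:R/n\le|X_i|\le Rn\text{ for all }i\}$ has probability $1-O(1/n)$. Since $R\ge n^8$, on $\Omega$ we have

$$F_i(X)=X_i^3\big(1+O(n^{-3})\big),\qquad DF(X)=3\operatorname{diag}(X_i^2)\big(\mathrm{Id}+O(n^{-5})\big),$$

the last error being in the operator norm induced by the maximum norm. It follows that

$$\pi_0(X)=O\big(3^{-n}q(F(X))\,|\det DF(X)|^2\big),\qquad X\in\Omega .\tag{6.1}$$

Moreover $F(\Omega)$ lies in

$$W=\{w:R^3/(2n^3)\le|w_i|\le2n^3R^3\text{ for all }i\},$$

and $q_i(w_i)\le n^{O(1)}R^{-6}$ on $W$.

We have $\|F(X)\|_\infty\ge\frac12\|X\|_\infty^3$ for $\|X\|_\infty\ge6$. So $F$ is proper, and $F^{-1}(tW)$ lies in the polydisc of radius $r_t=6n(1+tR^3)^{1/3}$.

The critical values of $F$ lie in an algebraic hypersurface. Rotating $w$, as in Section 5, shows that for almost every $w$ the points $tw$, $0<t\le1$, avoid it. The curve is thus almost surely regular on $(0,1]$, and $X^0\mapsto X_t$ is a bijection of $F^{-1}(w)$ onto $F^{-1}(tw)$. By (6.1) and a change of variables,

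$$\mathbb E\big[1_\Omega\,|(DF(X_t)^{-1})_{ij}|^2\big]\le O(3^{-n})\int_Wq(w)\sum_{F(X)=tw}|(DF(X)^{-1})_{ij}|^2\,dw .$$

Fix the $w_k$ with $k\ne j$. On the complex curve $\{F_k=tw_k,\ k\ne j\}$, the entry $(DF^{-1})_{ij}$ is the derivative of $X_i$ with respect to $tw_j$. By Bézout's theorem, $X_i$ takes each value at no more than $3^{n-1}$ points where this derivative is nonzero. By the area formula, the integral of the sum over the permitted $w_j$ is at most $3^{n-1}\pi r_t^2/t^2$.

Write $\nu_t=\|DF(X_t)^{-1}\|$. We bound $q_j$ as above, integrate over the other $w_k$, and sum over $i$ and $j$. This gives

$$\mathbb E[1_\Omega\,\nu_t^2]\le n^{O(1)}\frac{r_t^2}{(tR^3)^2}.$$

When $X^0\in\Omega$ we have $\|D^kF(X_t)\|\le n^{O(1)}r_t^{3-k}$ for $k=1,2,3$. The case $k=1$ gives $1\le n^{O(1)}r_t^2\nu_t$. Together with the other two cases, this gives $\gamma(F,X_t)\le n^{O(1)}r_t\nu_t$. Also $\|\dot X_t\|\le2n^4R^3\nu_t$. Therefore

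$$\mathbb E\big[1_\Omega\,\gamma(F,X_t)\|\dot X_t\|\big]\le n^{O(1)}R^3\,\frac{1+tR^3}{(tR^3)^2}.$$

Put $a=\varepsilon/(2n^4R^3)$, so that $\|f(\zeta_a)\|\le\varepsilon$ when $X^0\in\Omega$. The integral of the right side over $[a,1]$ is at most $n^{O(1)}(\ln R+1/\varepsilon)$. Markov's inequality and Lemma 2.2(1) complete the proof. ∎
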